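\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\gap}{\Gamma_{r,K}(S,T)}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}

\begin{document}
\begin{center}
{\LARGE\bfseries Locality Gaps for Weighted Semi-Matchings\\[4pt]
under a Load Cap Are Uncomputable}\\[10pt]
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
For unit tasks that can be placed on distinct servers, the worst ratio
between a local and a global optimum of total completion time is known in
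closed form, for every move size $r$ and every cap $K$ on the current load.
We show that no computable formula exists once tasks come in indivisible
batches. Let the batch sizes lie in a finite set $S$, and assume that
some feasible assignment gives every server the same load $T$. For every
fixed $r\geq5$, no algorithm can take $S,T,K$ and a rational $\eps>0$ and
return the worst ratio within $\eps$. It is also undecidable whether the
ratio reaches a given rational number. Consequently, no sound and
effectively checkable system of upper-bound certificates is tight for all
parameters, even in the limit. In contrast, for $r\leq3$ the worst ratio
is rational, is attained, and is given by a finite linear program. Only
$r=4$ remains open. The proof chooses batch sizes for which nearly worst
local optima encode permutations passing a prescribed test, and then
applies the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick
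that refuted the Aldous--Lyons conjecture.
\end{abstract}

\section{Introduction}

Consider clients who each bring a batch of unit tasks. A whole batch must
go to one server, chosen from a list that depends on the client. A server
holding $a$ tasks completes them at times $1,\ldots,a$, and we want the sum
of all completion times to be small. Local search reassigns up to $r$
clients at a time for as long as this helps. How far from optimal can it be
when it stops?

Gałązka and Wdowicka~\cite{gw} answer this question when every batch is a
single task and all tasks can be placed on distinct servers. They give a
closed formula in $r$ and the largest current load $K$. A finite potential
proves their upper bound, and a finite tree attains it. Many exact
guarantees for local search and for equilibria have been found in this way,
and one may hope that a large enough certificate always exists. We prove
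that this hope fails as soon as batches have different sizes, although the
servers, the objective and the algorithm stay the same.

A small example shows what changes. A server of load two holds one batch
of size two, which may move to a server of load one. Two single tasks,
currently on servers of load three, may take its place. If these tasks are
on different servers, making all three moves lowers the cost from $16$ to
$15$, and no smaller move helps. If they are on the same server, the three
moves leave the cost at $10$, and again no smaller move helps. Thus local
optimality can require two servers to \emph{coincide}. We use such
requirements to impose relations on permutations.

In graph terms, an assignment is a \emph{semi-matching}~\cite{harvey} in
the bipartite eligibility graph of clients and servers, and the batch sizes
are weights on the clients. The \emph{locality gap} of a class of instances
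is the supremum of the cost of a local optimum divided by the optimal cost.
Our classes are specified by the set $S$ of permitted sizes, a load $T$
that some assignment gives to every server, and the cap $K$. The setting
of~\cite{gw} corresponds to $S=\{1\}$ and $T=1$.

\subsection{Results and proof method}

For each fixed $r\geq5$, the main theorem reduces the halting problem to
approximating the locality gap, with $S,T,K$ and the accuracy as input.
Lower bounds that converge to the gap can always be found by enumerating
instances, so the obstruction concerns upper bounds. For any sound method
whose certificates an algorithm can check, there are parameters at which
all its bounds stay a positive distance above the truth. This covers
potentials with any finite number of states and hierarchies of linear or
semidefinite programs with rational certificates. For $r\leq3$ we show that
a single finite linear program gives the exact answer.

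The reduction has two stages. The first starts from a test that inspects
which words in some permutations fix a given point. It expresses this test
by forbidding certain trees on $r$ vertices in a graph with sized arcs. A
tree is forbidden when moving its arcs would unload its non-root vertices
almost evenly. Avoiding these trees forces prescribed walks of length two
and three to close up.

The second stage turns this description into a set of integers. A counting
argument confines every load to $[2T-K,K]$, so the worst conceivable
assignment has all loads at the two endpoints. The sizes are chosen so that
these two loads, and the load $T$, can be formed only in listed ways. Local
optimality then forces the listed pieces to form the required graph.

\subsection{Related work}

Czygrinow et al.~\cite{czygrinow} bound the cost of semi-matchings without
short improving paths, and \cite{gw} gives the exact values for matchable
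instances. Correa and Mu\~noz~\cite{correa} study jumps and swaps of jobs
with general sizes. For deviations by one player in congestion games,
Roughgarden~\cite{roughgarden} shows that smoothness certificates are
tight. Linear programs yield exact guarantees in related
models~\cite{paccagnan,sv}, and Ferguson et al.~\cite{ferguson} givelinear-programming bounds for deviations by groups. Our program for
$r\leq3$ follows this tradition. The comparison graph used below is
standard; see~\cite{caragiannis,gw}.

Extremal questions about graphs can be undecidable, both for dense
graphs~\cite{hatami} and for graphs of bounded degree~\cite{csoka}. The
closest earlier result, and the one deep theorem that we use, is the
uncomputability of the values of subgroup tests~\cite{bclv,bcv}. It builds
on $\mathrm{MIP}^*=\mathrm{RE}$~\cite{ji}. In those problems the input
describes the local rules to be checked. Here the local rule is fixed, and
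the input only supplies sizes and two loads. Forcing a packing by
arithmetic is an old idea from NP-hardness proofs~\cite{garey}. We know of
no earlier uncomputability result for the locality gap of a fixed
local-search algorithm.

\section{Model and exact statement}

Let $S$ be a finite set of positive integers. An instance is a finite
bipartite graph $G=(U,V,E)$ with clients $U$, servers $V$, and a size from
$S$ for each client. Put $n=|V|>0$. An assignment $M$ sends each client to
an adjacent server. The load $a_v$ is the total size sent to $v$, and
\[
 C(M)=\sum_{v\in V}\frac{a_v(a_v+1)}2 .
\]
The instance is \emph{$T$-balanced} if some assignment $B$ gives every
server load exactly $T$. Then the loads of every assignment sum to $nT$,
so $B$ is optimal and
\begin{equation}\label{eq:ratio}
 \frac{C(M)}{\OPT(G)}=1+\frac{Q(M)}{nT(T+1)},
 \qquad Q(M)=\sum_{v\in V}(a_v-T)^2 .
\end{equation}
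We call $M$ \emph{$r$-stable} if no reassignment of at most $r$ clients
lowers the cost. A reassignment lowers the cost exactly when the change
$\Delta Q$ of $Q$ is negative. Since total load is conserved, $\Delta Q$ may
be computed with any constant in place of $T$.

Let $T$ be a positive sum of elements of $S$, with repetitions allowed,
and let $K\geq T$ be an integer. Define $\gap$ as the supremum of
\eqref{eq:ratio} over $T$-balanced instances and $r$-stable assignments
with all loads at most $K$. As in~\cite{gw}, the cap restricts the
assignment being evaluated and does not restrict the moves.

\begin{theorem}[Uncomputable locality gaps]\label{thm:main}
Fix $r\geq5$. From a Turing machine one can compute $S,T,K$ and a rational
$\eps>0$ with the following property. Put
\begin{equation}\label{eq:gamma}
 \gamma=1+\frac{(K-T)^2}{T(T+1)} .
\end{equation}
If the machine halts, then $\gap=\gamma$, and this value is attained by an
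instance with client degree at most two. If it does not halt, then
$\gap\leq\gamma-\eps$.

Hence no algorithm approximates $\gap$ within a given additive error for
all $S,T,K$, and no algorithm decides whether $\gap$ is at least a given
rational number.
\end{theorem}

\begin{theorem}[At most three moves]\label{thm:small}
For $r\leq3$, the value $\gap$ is rational, is attained by a finite
instance, and can be computed from $S,T,K$ by solving a finite linear
program.
\end{theorem}

The \emph{comparison graph} of $M$ and $B$ has one arc for each client,
from its $M$-server to its $B$-server, marked with its size. Loops are
kept. Moving any set of its arcs is a feasible reassignment.

We prove Theorem~\ref{thm:small} first. Sections~\ref{sec:templates}
and~\ref{sec:sizes} give the two stages of the reduction, and
Section~\ref{sec:final} combines them.

\section{A finite linear program for at most three moves}

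Let $v\ne w$ be adjacent in a comparison graph. The \emph{port} of $v$
towards $w$ records $a_v$, $a_w$, and the multisets of sizes on the arcs
from $v$ to $w$ and from $w$ to $v$. Exchanging the two ends of a port $b$
gives its reverse $\bar b$. The \emph{star} of $v$ records the sizes of its
loops and the multiset of its ports.

We can list the finitely many conceivable stars. In each, the loops and
outgoing sizes sum to the recorded load, the loops and incoming sizes sum
to $T$, and all recorded loads are at most $K$. Write $a(X)$ for the load
of a star $X$ and $\mu_b(X)$ for the multiplicity of the port $b$ in it.

A \emph{link} is a triple $(X,b,Y)$ with $b$ in $X$ and $\bar b$ in $Y$.
It describes a \emph{double star}: two centers joined through $b$, with a
separate leaf of the recorded load for each remaining port. The link is
\emph{admissible} if moving at most $r$ arcs of this double star never
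gives $\Delta Q<0$.

\begin{lemma}\label{lem:links}
If $r\leq3$, every link occurring in an $r$-stable assignment is admissible.
\end{lemma}
\begin{proof}
The change $\Delta Q$ adds over connected components, so consider a
connected set of at most $r$ arcs in the double star. Its vertices
represent distinct servers unless it is a three-arc path whose ends
represent the same server. Only this case needs an argument.

Suppose that the two arcs at an inner vertex both enter it or both leave
it, and have sizes $p,p'$. Split the path at this vertex. The change for
the whole path is $2pp'$ plus the changes for the two parts, and these are
nonnegative by stability. Otherwise the path is directed. If its first and
last arcs have sizes $p,p'$, its change is $2pp'$ plus the change for the
directed triangle that it represents. This is again nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
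Take nonnegative variables $x_X$ for stars and $y_{X,b,Y}$ for admissible
links. Maximize $\sum_X x_X(a(X)-T)^2$ subject to
\[
 \sum_Xx_X=1,\qquad y_{X,b,Y}=y_{Y,\bar b,X},\qquad
 \sum_Yy_{X,b,Y}=\mu_b(X)x_X .
\]
By Lemma~\ref{lem:links}, the numbers of stars and links in an $r$-stable
assignment, divided by $n$, form a feasible solution of value $Q(M)/n$.
The program is bounded, and a star with only loops makes it feasible. It
therefore has a rational optimal solution.

Scale that solution to even integers. Create $x_X$ vertices with star $X$,
and pair their ports as prescribed by $y$. This gives a finite multigraph.
It has a finite covering graph of girth at least four, by the residual
finiteness of free groups. In the cover, replace each edge and each
recorded loop by the corresponding clients, eligible only for the ends of
their arcs. The instance is $T$-balanced, and its current assignment has
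the prescribed proportions of stars.

A connected move of at most three clients now spans a tree with at most
three edges. That tree lies in the double star of one of its edges, so the
move is not improving. Thus the assignment is $r$-stable and attains the
optimum of the program. Equation~\eqref{eq:ratio} gives $\gap$.
\end{proof}

\section{Templates with forbidden trees}\label{sec:templates}

From now on, fix $r\geq5$. Constants hidden in $O(\cdot)$ are computable
from $r$ and the test or template under discussion.

A \emph{test} consists of a finite set $\Sigma$, a finite set $\cW$ of
words in the free group on $\Sigma$, and a family $\cA$ of subsets of $\cW$.
An \emph{action} assigns to each element of $\Sigma$ a permutation of one
nonempty finite set. A point is \emph{accepted} if the set of words in
$\cW$ that fix it belongs to $\cA$. Otherwise it is \emph{rejected}.

\begin{theorem}[Bowen, Chapman, Lubotzky and Vidick~\cite{bclv,bcv}]
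\label{thm:bclv}
From a Turing machine one can compute a test and a rational $\eta_0>0$ such
that the following holds. If the machine halts, some action has all its
points accepted. Otherwise, in every action at least an $\eta_0$ fraction
of the points is rejected.
\end{theorem}

This is Main Theorem II of~\cite{bclv}, whose soundness loss is explicit,
combined with the main theorem of~\cite{bcv}. A subgroup test in those
papers samples one of finitely many conditions on the stabilizer of a
random point. Requiring all conditions of positive probability gives the
form above.

A \emph{template} is a finite connected directed multigraph with at least
two vertices and no loops, together with the following data. Its vertices
are called \emph{roles}.
\begin{itemize}
\item Each arc $e$ has a nonempty finite set of \emph{labels}, and a
positive integer size $q(e,\lambda)$ for each label $\lambda$.
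\item Each role has a set of allowed \emph{patterns}. A pattern chooses a
label for every arc incident with the role.
\item Some roles are \emph{probes}. A probe has integer parameters $s\geq1$
and $\delta\geq0$ with $r(\delta+1)\leq s^2$. It is incident with exactly
one arc. This arc enters it, has one label, and has size $(r-1)s$.
\end{itemize}
A \emph{lift of order $N\geq1$} replaces every role by $N$ vertices and
every arc by a directed perfect matching. It also chooses a label, and
hence a size, for each resulting arc.

Given a set of arcs, let $d_v$ be their total size leaving $v$ minus their
total size entering $v$. A \emph{drain} at a probe vertex $c$ is a set of
$r-1$ arcs that forms a tree on $r$ vertices containing $c$, when directions
are ignored, and satisfies
\begin{equation}\label{eq:drain}
 \sum_{v\ne c}(d_v-s)^2\leq\delta .
\end{equation}
The sum is over the vertices of the tree. A vertex of a lift is
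\emph{faulty} if its incident labels do not form an allowed pattern, or if
it is a probe vertex with a drain.

\begin{lemma}[Shape of a drain]\label{lem:shape}
Suppose a tree on $r$ vertices, with directed arcs of positive sizes,
satisfies~\eqref{eq:drain}. If an arc separates $j$ vertices from $c$, then
it points towards $c$, and its size differs from $js$ by at most
$\sqrt{r\delta}<s$.
\end{lemma}
\begin{proof}
The sum of $d_v$ over these $j$ vertices is the size of the arc if it points
towards $c$, and minus that size otherwise. By Cauchy--Schwarz, the sum is
within $\sqrt{j\delta}$ of $js$, and so it is positive.
\end{proof}

\begin{proposition}\label{prop:template}
From a test one can compute a template with two properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If some action has all its points accepted, some lift has no faulty
vertex.
\item If a lift of order $N$ has $f$ faulty vertices, some action on $N$
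points has $O(f)$ rejected points.
\end{enumerate}
\end{proposition}

The proof occupies the remainder of this section.

\subsection{From words to triangles}

We use the usual triangulation of a presentation complex. Build a simple
graph $F$, starting from a base vertex $o$. For each element of the disjoint
union $\Sigma\sqcup\cW$, add a triangle through $o$ and two new vertices,
and choose a direction around it. The triangles belonging to $\cW$ are the
\emph{word triangles}.

For $w\in\cW$, let $v_0,\ldots,v_k=v_0$ be the closed walk from $o$ that
spells $w$ along the triangles of $\Sigma$ and then traverses the triangle
of $w$ backwards. Add new vertices $z,z_0,\ldots,z_{k-1}$ and the edges of
the \emph{disc triangles}
\[
 v_iv_{i+1}z_i,\qquad v_{i+1}z_iz_{i+1},\qquad zz_iz_{i+1}
 \qquad(i\bmod k).
\]
They triangulate a disc whose boundary follows the walk.

A \emph{cover} of $F$ has $N$ points above each vertex and a perfect
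matching above each edge. Following a walk gives a bijection between the
points above its ends. In particular, the triangles of $\Sigma$ define an
action on the points above $o$, and the triangle of $w$ defines a
permutation $\chi_w$ of these points. A triangle \emph{closes} at a point
if following it returns to that point.

\begin{lemma}\label{lem:cover}
Every action arises from a cover in which all disc triangles close
everywhere and each $\chi_w$ is the action of $w$. Conversely, if each disc
triangle fails to close at $O(f)$ points, then $\chi_w$ agrees with the
action of $w$ at all but $O(f)$ points.
\end{lemma}
\begin{proof}
Given an action on a set $X$, put a copy of $X$ above each vertex. On each
triangle of $\Sigma\sqcup\cW$, use the required permutation on one edge and
the identity on the other two. For the disc of $w$, let $\xi_i$ be the
bijection obtained by following $v_0,\ldots,v_i$. Then $\xi_k=\xi_0$ is the
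identity. Use $\xi_i$ from $z_i$ to $v_i$, use $\xi_{i+1}$ from $z_i$ to
$v_{i+1}$, and use the identity between new vertices. All disc triangles
close.

For the converse, the boundary walk can be reduced to the empty walk by
$O(1)$ insertions or deletions of backtracks and of disc triangles. Walks
induce bijections, so each step changes the endpoint for only $O(f)$
starting points.
\end{proof}

\subsection{Arcs, patterns and probes}

Every vertex of $F$ becomes a role. Order these vertices with $o$ first,
and call an arc \emph{upward} if it goes from an earlier to a later vertex.
Let $\Theta$ be a large integer. Give the edges $e$ of $F$ the distinct
numbers $\theta_e\in\{\Theta+1,\ldots,\Theta+|E(F)|\}$. Number the word and
disc triangles $t=1,\ldots,J$, and put $\sigma_t=3^{2J-2t}$. Replace each
edge $e$ by the following arcs between its ends.
\begin{center}\small
\begin{tabular}{@{}llll@{}}
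\toprule
Arc & Present when & Size & Direction\\
\midrule
$e_j$ & $0\leq j\leq2J$ & $4\cdot3^{2J-j}\theta_e$
      & upward exactly for even $j$\\
$e'_t$ & $e$ lies in triangle $t$ & $2\sigma_t\theta_e$ & downward\\
$e''_t$ & $e$ lies in triangle $t$ and contains its first vertex
      & $\sigma_t\theta_e$ & upward\\
\bottomrule
\end{tabular}
\end{center}
For each $e_j$ with $j\geq1$, add a \emph{companion} arc with the same head
and size, whose tail is a new role. In any lift, the matchings of the arcs
$e_0$ form a cover of $F$.

Only word triangles need arcs with several labels. Let the triangle of $w$
have number $t$ and vertices $o<y<z$. Its three arcs $e_0$ carry a
\emph{color} in $\{0,1,2,3\}$, which does not affect their sizes. The arc
$(oy)''_t$ is either \emph{on}, with the size in the table, or \emph{off},
with size one. All other arcs count as on. At $y$, and also at $z$, we
require the two incident colors to agree. At $o$, write $c_w,c'_w$ for the
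colors of $(oy)_0,(oz)_0$. We require that
\begin{itemize}
\item $(oy)''_t$ is on exactly when $c_w=0$;
\item $c_w\ne c'_w$ whenever $c_w\ne0$;
\item $\{w\in\cW:c_w=0\}\in\cA$.
\end{itemize}
There are no other restrictions on patterns.

To \emph{attach an $(\ell,s,\delta)$-probe} to a role, where
$\ell\in\{3,4\}$, append a directed path from it through $r-\ell\geq1$ new
roles. Give its arcs the sizes $\ell s,(\ell+1)s,\ldots,(r-1)s$, and make
the last role a probe with parameters $s,\delta$. We attach two kinds.

\emph{Edge probes.} Consider each pair $(a,b)$ of arcs of the form
$(e_{j-1},e_j)$, $(e_{2t},e'_t)$ or $(e'_t,e''_t)$. These two arcs have
opposite directions. Attach an $(\ell,s,0)$-probe to the head of $a$, where
$s$ is the size of $b$ in the table. Take $\ell=4$ for the first form and
$\ell=3$ for the other two.

\emph{Triangle probes.} Let triangle $t$ have vertices $x<y<z$. Let
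$\alpha_1,\alpha_2,\alpha_3$ be the sizes of $(xy)''_t,(xz)''_t,(yz)'_t$
in the table. Attach a $(4,s,\delta)$-probe to $y$, with $s=\Theta\sigma_t$
and
\begin{equation}\label{eq:delta}
 \delta=(\alpha_1-s)^2+(\alpha_2-s)^2+(\alpha_3-\alpha_2-s)^2
        +(3s-\alpha_1-\alpha_3)^2 .
\end{equation}

The number $\Theta$ cancels in every term of~\eqref{eq:delta}. We can
therefore compute $\Theta$ so large that $r(\delta+1)\leq s^2$ for all
probes and the following separation holds. Consider the numbers
$\theta2^i3^j$ with $\Theta\leq\theta\leq\Theta+|E(F)|$, $0\leq i\leq3$
and $0\leq j\leq2J+1$. For every probe, two of them with different
exponent pairs differ by more than $\sqrt{r\delta}$, and all of them exceed
$1+\sqrt{r\delta}$.

\subsection{Verification of every probe}

\begin{lemma}\label{lem:probes}
In a lift, let $c$ be a probe vertex whose appended path starts at $v$.
\begin{enumerate}[label=\textup{(\alph*)}]
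\item For an edge probe $(a,b)$, follow $a$ and then $b$ backwards from $v$.
There is a drain at $c$ exactly when this $b$-arc is on and the walk does
not end at $v$.
\item For a triangle probe, follow $(yz)'_t$ and then $(xz)''_t$ backwards
from $v$. There is a drain at $c$ exactly when the $(xy)''_t$-arc entering
$v$ is on and the walk does not end at its tail.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:shape}, all arcs of a drain point towards $c$. Each new
vertex of the appended path has only one entering arc. So a drain consists
of this path and a tree on $\ell$ vertices directed towards $v$. The inner
vertices of the path contribute zero to~\eqref{eq:drain}.

Every remaining arc enters a vertex above $F$. If $j$ vertices lie behind
it, then $j\leq\ell-1$ and its size is within $\sqrt{r\delta}$ of $js$.
Separation determines the exponents of two and three in this size and
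excludes arcs that are off. When $\delta=0$, it also determines $\theta_e$.
Nothing enters the tail of a companion, so a companion can occur only with
$j=1$.

For an edge probe, the arcs of size $s$ are $b$ and its companion, if it
has one. They enter the tail role of $a$, so none enters $v$. If $\ell=3$,
the tree must therefore use an arc of size $2s$ into $v$, which is $a$,
preceded by $b$. If $\ell=4$, no arc of the table has size $2s$. The tree
must use an arc of size $3s$ into $v$, which is $a$, preceded by both $b$
and its companion.

For a triangle probe, the arcs with size near $s$ are $(xy)''_t$ and
$(xz)''_t$. Those near $2s$ are the three arcs $e'_t$, and none is near
$3s$. Among these, only $(xy)''_t$ and $(yz)'_t$ enter the role $y$. The
tree must use both, and the latter must be preceded by $(xz)''_t$.

In every case there is just one candidate. Exactly two of its vertices
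have the same role, namely the two compared in the statement. If they
coincide, the candidate is not a tree. If they differ and its arcs are on,
it is a tree and satisfies~\eqref{eq:drain} with equality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:template}]
For (i), take the cover from Lemma~\ref{lem:cover}. Use the matching of an
edge $e$ for all arcs $e_j,e'_t,e''_t$, and arbitrary matchings for
companions and appended paths. For each $w$, color the fixed points of
$\chi_w$ with $0$, and color its other cycles properly with $1,2,3$. Carry
the color of each point along the walk $o,y,z,o$ starting there, and switch
$(oy)''_t$ on exactly at the fixed points. All patterns are allowed, and
Lemma~\ref{lem:probes} excludes every drain.

For (ii), use the cover given by the arcs $e_0$. Apply
Lemma~\ref{lem:probes}(a) successively to the pairs $(a,b)$. With $O(f)$
exceptions, every lifted arc $e_j,e'_t,e''_t$ that is on has the same two
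ends as a lifted arc $e_0$. By part (b), with $O(f)$ further exceptions,
each numbered triangle closes at every point above its first vertex whose
arc $(xy)''_t$ is on. In particular, Lemma~\ref{lem:cover} shows that
$\chi_w$ agrees with $w$ at all but $O(f)$ points.

Discard the $O(f)$ points above $o$ that are exceptional in any of these
ways or lie within distance two of a faulty vertex. Consider a remaining
point. If $c_w=0$, its switch is on, so $\chi_w$ fixes it. If $c_w\ne0$,
then $\chi_w$ does not fix it, since otherwise the color would return
unchanged and give $c'_w=c_w$. The words fixing this point thus form the
set $\{w:c_w=0\}\in\cA$, and the point is accepted.
\end{proof}

\section{Client sizes realizing a template}\label{sec:sizes}

An arbitrary instance has no roles, labels or probes. We now make nearly
worst local optima supply them.

\begin{proposition}\label{prop:sizes}
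From a template one can compute $S,T,K$ such that $\gap\leq\gamma$, with
$\gamma$ as in~\eqref{eq:gamma}, and the following holds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If some lift has no faulty vertex, then $\gamma$ is attained by an
instance with client degree at most two.
\item For every rational $\eta>0$ one can compute a rational $\eps>0$ such
that, if $\gap>\gamma-\eps$, then some lift of some order $N$ has fewer
than $\eta N$ faulty vertices.
\end{enumerate}
\end{proposition}

\subsection{Rigid lists of sizes}

Number the roles $1,\ldots,g$ and read role indices modulo $g$. The letter
$i$ denotes an allowed pattern together with its role. Choose an even
integer $R>\max\{2^{2g+1},4r\}$, and put
\[
 m_j=R+2^{2j-1},\qquad m'_j=R+2^{2j}\quad(1\leq j\leq g),\qquad m=8R+1 .
\]
At first, sizes will be linear forms in the independent variables
$\omega,h,z_{e,\lambda},\phi_e,\pi_j,\beta_i$. The coefficient of $\omega$
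is the \emph{rank} of a size, and the rest is its \emph{offset}. Write
$p(X)$ for the total size of a multiset $X$, and set
\[
 L=m\omega,\qquad T=m\omega+h,\qquad K=m\omega+2h .
\]

For every arc $e$ and label $\lambda$, introduce a \emph{forward} client
kind of size $z_{e,\lambda}$ and a \emph{return} kind of size
$z_{e,\lambda}+\phi_e$. For a pattern $i$, let $O_i$ contain the forward
kinds of its outgoing arcs and the return kinds of its incoming arcs, with
the labels chosen by $i$. Let $I_i$ contain the forward kinds of its
incoming arcs and the return kinds of its outgoing arcs. If $i$ has role
$j$, then
\[
 p(O_i)-p(I_i)=\Phi_j,\qquad\text{where}\quad
 \Phi_j=\sum_{e\text{ entering }j}\phi_e-\sum_{e\text{ leaving }j}\phi_e .
\]
The return kinds make this difference independent of the labels. Put
$\psi_j=\Phi_1+\cdots+\Phi_j$, so that $\psi_0=\psi_g=0$. Introduce the
following further kinds.
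\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Kind & Rank & Offset\\
\midrule
ballast $x_j$ & $m_j$ & $h/2-\psi_j$\\
ballast $x'_j$ & $m'_j$ & $h/2+\psi_j$\\
ballast $y_j$ & $m_j$ & $0$\\
ballast $y'_j$ & $m'_j$ & $0$\\
pattern key $\kappa_i$, for $i$ of role $j$ & $m-m_j-m'_{j-1}$ & $h-p(I_i)$\\
sink key $\kappa^\circ_j$ & $m-m_j-m'_j$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
For each role $j$ and each of its patterns $i$, define the \emph{lists}
\begin{equation}\label{eq:lists}
\begin{aligned}
 A_i&=\{\kappa_i,x_j,x'_{j-1}\}\cup O_i,&\qquad
 A^\circ_j&=\{\kappa^\circ_j,y_j,y'_j\},\\
 B_i&=\{\kappa_i,y_j,y'_{j-1}\}\cup I_i,&
 B^\circ_j&=\{\kappa^\circ_j,x_j,x'_j\}.
\end{aligned}
\end{equation}
Addition gives $p(A_i)=K$, $p(A^\circ_j)=L$ and $p(B_i)=p(B^\circ_j)=T$.

Finally, split two kinds wherever they occur. Replace $x_j$ by an
\emph{exit} of size $P_j=\omega+\pi_j$ and a remainder, still called
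ballast. Replace $\kappa_i$ by a \emph{tag} of size $\beta_i$ and a
remainder, still called a key. The set $S$ will consist of the sizes of the
kinds after splitting.

\begin{lemma}[Rigidity]\label{lem:rigid}
If the total size of a multiset of kinds equals $L$, $T$ or $K$ as a linear
form, then the multiset is one of the lists~\eqref{eq:lists}.
\end{lemma}
\begin{proof}
The coefficients of $\pi_j$ and $\beta_i$ show that the two pieces of each
split kind occur equally often. Merge them again.

The total rank is the odd number $m$. Ballast ranks are even and key ranks
exceed $m/2$, so there is exactly one key. The remaining rank lies strictly
between $2R$ and $3R$. Every ballast rank lies strictly between $R$ and
$3R/2$, so there are exactly two ballast clients. A sum of two powers of two
determines its summands. Hence their ranks are the two subtracted from $m$
in the rank of the key.

The coefficient of $h$ is an integer, so both ballast clients are
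$x$-kinds or both are $y$-kinds. Together with the key they select one
list, and the coefficient of $h$ shows that this list has the required
total. The forward and return clients must therefore have the same total
as in that list.

For each arc $e$, the coefficients of the variables $z_{e,\lambda}$ now
give the number of its clients, which is zero or one, and the label if
there is one. The coefficient of $\phi_e$ tells whether that client is
forward or return.
\end{proof}

\subsection{Choosing the numbers}

Write $D=2h=K-L$. We first specify \emph{nominal} values for the variables.
Let $q^*$ be the largest size in the template, and set
$z_{e,\lambda}=q(e,\lambda)$ and $\phi_e=q^*$. Let $\Lambda$ be an integer
exceeding the sum of the sizes of all forward and return kinds. Set
\[
 \beta_i=\Lambda+1,\qquad \omega=D+1 .
\]
If role $j$ is not a probe, choose $\pi_j$ so that $P_j=D+\Lambda$. If it is
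a probe with parameters $s,\delta$, put
\[
 k_j=(r-1)s,\qquad \tau_j=k_j^2+(r-1)s^2+\delta+\tfrac12,
\]
and choose $P_j\in(D+k_j-1,D+k_j)$ with
\begin{equation}\label{eq:exit}
 2P_j(P_j-D-k_j)=-\tau_j .
\end{equation}
Such a root exists when $D>\tau_j$. In both cases $0<\pi_j<\Lambda$. Take
the integer $D$ larger than $(\Lambda+1)^2$ and all $\tau_j$, and so large
that every offset which is not identically zero is positive.

Consider moves of at most $r$ clients among servers with loads in
$\{L,K\}$. The change $\Delta Q$ depends only on the kinds moved, on which
ends coincide, and on their loads. So it is one of finitely many
polynomials in the variables. The nominal values are algebraic, and we can
compute a neighborhood of them in which
\begin{itemize}
\item each of these polynomials that is nominally nonzero keeps its sign;
\item $\omega>2h>0$, all offsets are nonnegative, and all sizes exceed $1/2$.
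\end{itemize}
Take this neighborhood bounded. Only finitely many multisets can then have
total size at most $K$. Each numerical equality of such a total with $L$,
$T$ or $K$ that is not an identity defines a hyperplane. So does each
equality between the sizes of two different kinds. Choose a rational point
of the neighborhood outside these hyperplanes, and multiply all variables
by a common factor to make all sizes, $\omega$ and $h$ integers. Scaling
does not change the sign of any $\Delta Q$.

This defines $S,T,K$. Sizes now determine kinds, and Lemma~\ref{lem:rigid}
holds for numerical totals. To prove a strict inequality for $\Delta Q$
among servers of loads $L$ and $K$, we may use the nominal values.

\begin{lemma}[A lower bound on loads]\label{lem:floor}
In a $T$-balanced instance, every assignment with loads at most $K$ gives
each server exactly one key and load at least $L$. If $b$ servers have
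loads outside $\{L,K\}$, then
\begin{equation}\label{eq:defect}
 \frac{C(M)}{\OPT(G)}\leq\gamma-\frac{b}{nT(T+1)} .
\end{equation}
\end{lemma}
\begin{proof}
Under the balanced assignment, each server holds a list. So there are $n$
keys, and the total rank is $nm$. Offsets are nonnegative and
$K<(m+1)\omega$, so under $M$ each server has rank at most $m$. Its rank is
therefore exactly $m$, and its load is at least $m\omega=L$. Two keys have
rank greater than $m$, so each server holds exactly one.

Thus $(a_v-T)^2\leq h^2$ everywhere, and $(a_v-T)^2\leq h^2-1$ at the $b$
exceptional servers. Apply~\eqref{eq:ratio}.
\end{proof}

In particular, $\gap\leq\gamma$. Both remaining parts of the proof use the
following identity. Suppose that each server $v$ in a set $Y$ of load-$K$
servers sends an exit of size $P_v$ to its own separate server of load $L$.
Suppose also that some other clients move between load-$K$ servers, with
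net outflow $d_v$ at $v$. Measuring loads relative to $K$, a server $v\in Y$
contributes $(P_v+d_v)^2$, and the receiver of its exit contributes
$(P_v-D)^2-D^2$. Therefore
\begin{equation}\label{eq:move}
 \Delta Q=\sum_vd_v^2+\sum_{v\in Y}2P_v(P_v-D+d_v).
\end{equation}
If the move consists of the exit at a probe vertex $c$ and a tree on $r$
vertices with $d_c=-k_c$, then~\eqref{eq:exit} turns this into the nominal
value
\begin{equation}\label{eq:tree}
 \Delta Q=\sum_{v\ne c}(d_v-s)^2-\delta-\tfrac12 .
\end{equation}
Here and below, $k_c$ and $\tau_c$ are the parameters of the role of $c$.

\subsection{Finite instances attaining the bound}

\begin{proof}[Proof of Proposition~\ref{prop:sizes}\textup{(i)}]
Take $r+1$ copies of a lift without faulty vertices, arranged in a cycle.
A vertex with pattern $i$ and role $j$ becomes a server currently holding
$A_i$. Add for it a private \emph{sink} server holding $A^\circ_j$. We
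choose targets so that these two servers receive $B_i$ and $B^\circ_j$.

Forward clients follow the arcs of the lift, and return clients follow them
backwards. Each exit goes to the private sink. Keys and tags stay in place.
If the lift has order $N$, every copy holds $N$ clients of each ballast kind
and needs $N$ of them. Send these clients bijectively to their required
places in the \emph{next} copy. Make each client eligible only for its
current server and its target.

The instance is $T$-balanced, and all current loads are $L$ or $K$, so the
ratio is $\gamma$. Consider any move of at most $r$ clients.

\emph{Some ballast moves.} A directed cycle of ballast arcs has length
divisible by $r+1$, so the moved ballast arcs are acyclic. Some server
therefore loses ballast and receives none. Nominally, ballast has size at
least $R\omega$, and every other movable client has size at most $2\omega$.
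That server loses at least $(R-2r)\omega\geq2r\omega$. At most $2r$ servers
are affected, and each initially contributes $h^2<\omega^2$ to $Q$. Hence
$\Delta Q\geq(2r-1)^2\omega^2-2rh^2>0$.

\emph{No ballast moves.} Now~\eqref{eq:move} applies. If $Y$ is empty, it
gives $\Delta Q\geq0$ for the actual sizes. Otherwise we show that
$\Delta Q>0$ nominally.

Let $Y_1$ consist of the probe vertices $c\in Y$ that receive their forward
client and keep their return client, so that $d_c=-k_c$. Their terms in the
second sum of~\eqref{eq:move} equal $-\tau_c$. All other terms of that sum
are positive: another probe has $d_v\geq0$, and a vertex that is not a probe
has $d_v>-\Lambda=D-P_v$. We may thus assume that $Y_1$ is nonempty.

Consider the undirected multigraph of moved forward and return clients. It
has at most $r-|Y|$ edges. Let $Z$ be the set of vertices outside $Y_1$ in
its components that meet $Y_1$. There are at most $|Y_1|$ such components,
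so
\[
 |Z|\leq r-|Y|,\qquad \sum_{v\in Z}d_v=\sum_{c\in Y_1}k_c .
\]
If $|Z|\leq r-2$, Cauchy--Schwarz gives
$\sum_{v\in Z}d_v^2\geq\sum_{c\in Y_1}k_c^2/(r-2)$. Writing $s_c,\delta_c$
for the parameters of $c$, we obtain
\[
 \Delta Q\geq\sum_{c\in Y_1}\Bigl(k_c^2+\frac{k_c^2}{r-2}-\tau_c\Bigr)
 =\sum_{c\in Y_1}\Bigl(\frac{r-1}{r-2}\,s_c^2-\delta_c-\frac12\Bigr)>0 .
\]
Otherwise $|Z|=r-1$ and $Y=Y_1=\{c\}$. The other $r-1$ moved clients form a
tree on $r$ vertices, in which $c$ is a leaf. The sum in~\eqref{eq:tree} is
an integer, so $\Delta Q>0$ unless~\eqref{eq:drain} holds. If it held,
Lemma~\ref{lem:shape} would bound every size in the tree by
$(r-1)s\leq q^*$. Return clients are larger than $q^*$. The tree would
therefore be a drain in the lift, which has none.
\end{proof}

\subsection{Recovering a lift from a local optimum}

\begin{proof}[Proof of Proposition~\ref{prop:sizes}\textup{(ii)}]
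Let $M$ be $r$-stable with loads at most $K$, and let $B$ be balanced. Call
a server \emph{regular} if its load under $M$ is $L$ or $K$, and let $b$
count the other servers. A regular server holds an $A$-list under $M$, and
every server holds a $B$-list under $B$. The list is determined by the key.
At most $Kb$ clients lie on irregular servers under $M$. In this proof,
\emph{almost every} means all but $O(b)$.

\emph{Exits lead to load $L$.} Let $v$ hold $B_i$ under $B$. For almost every
such $v$, the tag that $B$ sends to $v$ lies on a regular server under $M$.
That server holds $A_i$ and has load $K$. Then $v$ cannot have load $L$,
since moving the tag would give $\Delta Q=2\beta_i(\beta_i-D)<0$.

So only $O(b)$ servers have a pattern key under $B$ and a sink key under
$M$. Both assignments distribute the same keys, one to each server, so
equally few have a sink key under $B$ and a pattern key under $M$. Under
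$B$, exits occur only with sink keys, one on each such server. It follows
that the $B$-server of almost every exit has load $L$ under $M$. Call these
exits \emph{good}.

\emph{The two lists of a server agree.} Almost every server $v$ holding
$B_i$ under $B$ thus has load $K$, holds a good exit, and receives its tag
from a server holding $A_i$ under $M$. Suppose that this tag comes from a
server other than $v$. Move the tag to $v$ and move the exit of $v$. Since
$P_v-D\leq\Lambda$, equation~\eqref{eq:move} gives nominally
\[
 \Delta Q=2\beta_i^2+2P_v(P_v-D-\beta_i)\leq2(\Lambda+1)^2-2P_v<0 .
\]
This contradicts stability, so $v$ itself holds $A_i$ under $M$.

Call a server \emph{consistent} if, for some $i$, it holds $A_i$ under $M$
and $B_i$ under $B$, and its exit is good. Almost every server with the key
of $i$ under $B$ is consistent. By counting keys, the same holds for servers
with that key under $M$.

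\emph{Construction of the lift.} Let $X_j$ be the set of consistent servers
whose pattern has role $j$. For a template arc $e$ from $j$ to $j'$, each
server in $X_j$ holds exactly one forward client of $e$ under $M$. Each
server in $X_{j'}$ holds exactly one under $B$. Almost every forward client
of $e$ has its $M$-server in $X_j$ and its $B$-server in $X_{j'}$. These
clients form a labelled matching that misses $O(b)$ vertices on each side.

The template is connected, so the numbers $|X_j|$ differ by $O(b)$. The mean
load is $(L+K)/2$, so at least $n/2-b$ servers have load $K$. Therefore
\[
 N:=\max_j|X_j|\geq\frac n{2g}-O(b).
\]
Assume $b/n$ is small enough that $N\geq n/(4g)$. Pad every $X_j$ to $N$
vertices, and complete the matchings with arbitrarily labelled arcs. This
gives a lift with $O(b)$ added arcs.

Consider a vertex at distance more than $r$ from all added arcs. It is a
consistent server, and its incident labels form its allowed pattern. If it
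were a probe vertex with a drain, the $r-1$ clients of the drain and its
exit could all move to their $B$-servers. By~\eqref{eq:tree}, this move of
$r$ clients would have $\Delta Q<0$. So the vertex is not faulty. Degrees
are bounded, and hence the lift has $O(b)$ faulty vertices.

We can now compute a rational $\zeta>0$ such that $b<\zeta n$ guarantees
both $N\geq n/(4g)$ and fewer than $\eta N$ faulty vertices. Set
$\eps=\zeta/(T(T+1))$. By~\eqref{eq:defect}, every assignment with ratio
greater than $\gamma-\eps$ has $b<\zeta n$.
\end{proof}

\section{Uncomputability and the limits of certificates}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:bclv}, Proposition~\ref{prop:template} and
Proposition~\ref{prop:sizes} in turn. Let $c_0\geq1$ be an integer bound for
the constant in Proposition~\ref{prop:template}(ii). Obtain $\eps$ from
Proposition~\ref{prop:sizes}(ii) with $\eta=\eta_0/c_0$.

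If the machine halts, some action has all its points accepted. Then some
lift has no faulty vertex, and the upper bound $\gamma$ is attained.
Conversely, suppose that $\gap>\gamma-\eps$. Then some lift of order $N$ has
fewer than $\eta N$ faulty vertices, and some action on $N$ points has fewer
than $\eta_0N$ rejected points. So the machine halts.

Approximating $\gap$ within $\eps/3$, or deciding whether
$\gap\geq\gamma$, would thus decide the halting problem.
\end{proof}

A \emph{certificate system} is an algorithm that reads $S,T,K$, a rational
number $q$ and a finite string, and may accept the string as a certificate
for $q$. It is \emph{sound} if acceptance implies $\gap\leq q$.

\begin{corollary}[No complete system of certificates]\label{cor:certificates}
Fix $r\geq5$ and a sound certificate system. There are $S,T,K$ and $\eps>0$
such that every certified bound is at least $\gap+\eps$.
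\end{corollary}
\begin{proof}
Otherwise the certified bounds have infimum $\gap$ for all parameters, and
running the system on all pairs of a bound and a string produces upper
bounds converging to it. Enumerating finite instances and their stable
assignments produces lower bounds converging to it. Running both searches
until their bounds are close would approximate $\gap$ to any accuracy,
contrary to Theorem~\ref{thm:main}.
\end{proof}

The objective $\sum_va_v^2$ has the same stable assignments, and its gap is
$1+(1+1/T)(\gap-1)$. The computability result for $r\leq3$ and the
uncomputability results for $r\geq5$ therefore hold for the sum of squared
loads as well.

\section{Concluding remarks}

Finite certificates with matching examples, as in~\cite{gw}, exist for
every finite set of batch sizes when at most three clients move. From five
clients on, no effective method finds the gaps of all balanced classes with
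a load cap. This holds although the servers are identical and the objective
is one fixed quadratic.

The case $r=4$ is not settled here. Our triangle probe spends three moves on
the triangle, one on the probe arc and one on the exit, while the proof of
Lemma~\ref{lem:links} covers only three moves. The reduction also uses both
balance and the cap, and its accuracy $\eps$ depends on the input. We do not
know whether the gap remains uncomputable without these two restrictions,
whether it can be approximated within each fixed error, or whether a single
choice of $S,T,K$ can make it a noncomputable real number.

\end{document}
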